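# Isotropic MCMC on Function Space: Crank–Nicolson Rigidity and the Exact Essential Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cotter, Roberts, Stuart and White showed that, within a one-parameter family of Gaussian proposals, only the Crank–Nicolson member defines a Metropolis–Hastings algorithm on function space. We replace their preconditioned family by a symmetry requirement, and we determine the essential spectrum of the resulting algorithms. The target may have any positive measurable density with respect to a Gaussian measure.

Every sampler that is asymptotically invariant under rotations of the high whitened modes must update those modes, up to a vanishing error in total variation, by a Crank–Nicolson step with a random correlation $\tau$. For reversible samplers whose moves have finite-dimensional densities, the essential spectrum has two parts. One is carried by sets of vanishing probability. The other comes from the transition kernel weighted by $\tau,\tau^2,\dots$.

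For the preconditioned Crank–Nicolson (pCN) method with correlation $\rho$, and for its Langevin version under a stability condition, the essential spectral radius is exactly $\lim_k(\mathbb E\rho^{A_k})^{1/k}$, where $A_k$ counts the acceptances in $k$ steps. For these methods we also identify the limiting behaviour of the spectrum and the spectral gap under mesh refinement.

*Key words and phrases:* MCMC, Gaussian reference measure, Crank–Nicolson proposal, essential spectrum, rotatable sequences, mesh refinement.

## 1. Introduction

Posterior distributions under Gaussian process priors, and the laws of many conditioned diffusions, have the form

$$
\frac{d\mu}{d\mu_0}(u)=w(u)\propto e^{-\Phi(u)},\qquad \mu_0=\mathcal N(0,\mathcal C), \tag{1.1}
$$

on an infinite-dimensional Hilbert space $X$. Computation takes place on a mesh, and a useful sampler should not slow down as that mesh is refined.

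Cotter, Roberts, Stuart and White [5], building on [4, 19], advocated samplers that are defined on $X$ itself. Their main theorem [5, Theorem 6.2] concerns the $\theta$-discretizations of an Ornstein–Uhlenbeck equation, with $\Phi$ locally Lipschitz. It states that the Metropolis–Hastings ratio exists only for the Crank–Nicolson value $\theta=\frac12$. Later work gave conditions on $\Phi$ under which the pCN method has a positive, dimension-independent spectral gap [1, 10, 15].

These results leave two questions. First, is the Crank–Nicolson step merely the right member of one family, or is it forced on samplers with nonlinear or non-Gaussian proposals, gradients and auxiliary variables? Second, what is the spectrum of a sampler on function space, and is it the limit of the spectra on finite meshes? We answer the first question for isotropic samplers. For the second, we determine the spectrum up to isolated eigenvalues of finite multiplicity, and we find the mesh limit for pCN and its Langevin version.

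### 1.1 The Key Idea in an Example

The pCN method proposes $v=\rho u+\sqrt{1-\rho^2}\,\xi$ with $\xi\sim\mu_0$, and accepts with probability $1\wedge e^{\Phi(u)-\Phi(v)}$. Write its transition operator as $P=R+K$, where $R$ is multiplication by the rejection probability and $K$ describes the accepted moves.

Suppose that neither $\Phi$ nor $f$ depends on the $j$th whitened Karhunen–Loève coefficient $u_j$. If $H_n$ is the $n$th normalized Hermite polynomial, then

$$
P\bigl(fH_n(u_j)\bigr)=\bigl((R+\rho^nK)f\bigr)\,H_n(u_j). \tag{1.2}
$$

So modes about which the data say nothing contribute the spectra of the operators $R+\rho^nK$. We show that this persists when $\Phi$ depends on every mode in an arbitrary measurable way. We also show that these spectra, together with that of $R$, are *all* of the essential spectrum.

Truncating $\Phi$ need not approximate $P$ in operator norm, so ordinary perturbation theory does not apply. Instead we run a second, passive Gaussian field alongside the chain. For that field (1.2) holds exactly. We then prove that exchanging the high modes of the two fields is an approximate symmetry of the joint chain. This argument uses very little of the algorithm, and it applies well beyond pCN.

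### 1.2 Outline of the Paper

We have four aims:

- to show that isotropy forces the Crank–Nicolson structure (Theorem 3.1);
- to find the essential spectrum of isotropic reversible samplers (Theorem 3.3, the main result);
- to evaluate it for pCN and Langevin proposals (Theorem 3.5);
- to identify the limit under mesh refinement (Theorem 3.6).

Section 2 describes the class of samplers. Section 3 states the results and compares them with earlier work. Section 4 contains the proofs, and Section 5 concludes.

We write $\|\cdot\|$ for $L^2$ norms and the corresponding operator norms, $\|\cdot\|_p$ for $L^p$ norms, and $|\cdot|$ for the $\ell^2$ norm. For signed measures, $\|\zeta\|_{\rm TV}=\sup_{|h|\le1}\int h\,d\zeta$. The essential spectrum $\sigma_{\rm ess}$ is the spectrum $\sigma$ with the isolated eigenvalues of finite multiplicity removed. For a reversible kernel $P$, we define $\operatorname{Gap}(P)$ as one minus the norm of $P$ on functions of mean zero.

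## 2. A Common Framework

### 2.1 Reference Measure and Samplers

Let $\mathcal C$ be injective and trace class, with eigenpairs $(\phi_i,\lambda_i^2)$. We identify $u$ with its sequence of *modes* $u_i=\langle u,\phi_i\rangle_X/\lambda_i$. Then $\mu_0$ is the standard Gaussian product measure on $\Omega=\mathbb R^{\mathbb N}$, and $X$ is a subset of full measure. We write $u=(u_{\le N},u_{>N})$. The only standing assumption on the potential is that $\Phi:\Omega\to\mathbb R$ is Borel and $e^{-\Phi}$ is $\mu_0$-integrable.

For a proposal $q$, put $\eta(du,dv)=\mu(du)q(u,dv)$, and let $\eta^\perp$ be its transpose. The accepted moves of the Metropolis–Hastings chain are described by the measure $\eta\wedge\eta^\perp$ [24]. As in [5], the algorithm is *well defined* if $\eta$ and $\eta^\perp$ are equivalent.

For any $\mu$-invariant kernel $P$, whether or not of Metropolis type, put

$$
\pi(du,dv)=\mu(du)P(u,dv),\qquad r(u)=P(u,\{u\}).
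$$

Let $R$ be multiplication by $r$, so that $\sigma(R)$ is the essential range of $r$, and let $K=P-R$.

Finally, for $t\in[-1,1]$ let $\gamma_t$ be the law of $(u,tu+\sqrt{1-t^2}\,\xi)$, with $u,\xi\sim\mu_0$ independent. This measure is symmetric.

### 2.2 Isotropy at High Frequency

Let $\mathcal O_N$ be the group of orthogonal transformations that act on finitely many modes and fix the first $N$. It acts on pairs by $O(u,v)=(Ou,Ov)$. We call a finite measure $\zeta$ on $\Omega\times\Omega$ *asymptotically isotropic* if

$$
\varepsilon_N(\zeta):=\sup_{O\in\mathcal O_N}\|O_*\zeta-\zeta\|_{\rm TV}\longrightarrow0 .
$$

**Lemma 2.1.** *Sums and total variation limits of asymptotically isotropic measures are asymptotically isotropic. So is every finite measure that is absolutely continuous with respect to one.*

*Proof.* The first assertion holds because $\varepsilon_N$ is subadditive and bounded by $2\|\cdot\|_{\rm TV}$. If $h$ is bounded and depends only on the first $N$ modes of $u$ and $v$, then $\varepsilon_N(h\zeta)\le\|h\|_\infty\varepsilon_N(\zeta)$. Bounded functions of finitely many modes are dense in $L^1(\zeta)$, which gives the second assertion. ∎

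### 2.3 Examples

Suppose that $\Phi$ depends on finitely many modes and that a sampler commutes with rotations of the others. Then $\varepsilon_N(\pi)=0$ for large $N$. Any total variation limit of such laws $\pi$ is asymptotically isotropic. For a Metropolis–Hastings chain we have $\pi\ll\eta+\gamma_1$, so the property passes from the proposal to the chain.

Each $\gamma_t$ is $\mathcal O_0$-invariant. Hence $\pi$ is asymptotically isotropic whenever

$$
\pi\ll\gamma_1+\int\gamma_t\,\nu(dt)\quad\text{for some probability measure $\nu$ on }(-1,1). \tag{2.1}
$$

Condition (2.1) holds for the following samplers:

- pCN with a fixed or random step size [5];
- the preconditioned Crank–Nicolson Langevin method (pCNL) [4, 5], by the Cameron–Martin theorem;
- Metropolis–Hastings methods whose proposal laws are equivalent to those of pCN, such as the generalized pCN method of [23] and the geometric Langevin method of [3];
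- elliptical slice sampling [11, 18], whenever its shrinkage loop terminates almost surely, since its output is $u\cos\vartheta+\xi\sin\vartheta$ and $\vartheta$ has a density given $(u,\xi)$.

## 3. Theoretical Analysis

### 3.1 Why Crank–Nicolson Is Unavoidable

Wherever the limit exists, set

$$
\Sigma(u,v)=\lim_{n\to\infty}\frac1n\sum_{i=1}^n\begin{pmatrix}u_i^2&u_iv_i\\ u_iv_i&v_i^2\end{pmatrix}.
$$

If $\Sigma$ exists $\zeta$-almost everywhere, let $T_N\zeta$ be obtained from $\zeta$ as follows. Keep the first $N$ pairs $(u_i,v_i)$, and redraw all later pairs independently from $\mathcal N(0,\Sigma(u,v))$.

**Theorem 3.1.**

**(a)** *A probability measure $\zeta$ on $\Omega\times\Omega$ is asymptotically isotropic if and only if $\Sigma$ exists $\zeta$-almost surely and $\|\zeta-T_N\zeta\|_{\rm TV}\to0$. In that case*

$$
\tfrac12\varepsilon_N(\zeta)\le\|\zeta-T_N\zeta\|_{\rm TV}\le4\sqrt{\varepsilon_N(\zeta)} .
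$$

**(b)** *Let $P$ be any $\mu$-invariant kernel for which $\pi$ is asymptotically isotropic. Then, $\pi$-almost surely, $\Sigma_{11}=\Sigma_{22}=1$ and $\tau:=\Sigma_{12}\in[-1,1]$. Thus, up to a total variation error of $4\sqrt{\varepsilon_N(\pi)}$, one step of $P$ satisfies*

$$
v_i=\tau u_i+\sqrt{1-\tau^2}\,\xi_i,\qquad i>N,
$$

*where the $u_i,\xi_i$ with $i>N$ are independent standard Gaussians, independent of $(u_{\le N},v_{\le N},\tau)$.*

**(c)** *Let $q$ be any proposal for which $\mu_0(du)q(u,dv)$ is $\mathcal O_0$-invariant. Then $\eta$ and $\eta^\perp$ are equivalent if and only if there is a probability measure $\nu$ on $[-1,1]$ such that*

$$
q(u,\cdot)=\int\mathcal N\bigl(tu,(1-t^2)\mathcal C\bigr)\,\nu(dt)\quad\text{for $\mu_0$-almost every }u .
$$

*In that case $d\eta^\perp/d\eta=e^{\Phi(u)-\Phi(v)}$.*

Part (c) contains the preconditioned cases of Theorems 6.2 and 6.3 of [5], with no regularity assumption on $\Phi$. Indeed, the preconditioned $\theta$-method is

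$$
(1+\delta\theta)v=\bigl(1-\delta(1-\theta)\bigr)u+\sqrt{2\delta}\,\xi .
$$

It has $\Sigma_{22}-1=\delta^2(1-2\theta)/(1+\delta\theta)^2$, which vanishes only at $\theta=\frac12$. The random walk has $\Sigma_{22}=1+2\delta$.

More generally, pCN with a random step size, as in [5, Section 4.5], is the *only* well-defined rotation-invariant proposal (counting $t=-1$ as an infinite step). Part (b) extends the conclusion to samplers that use $\Phi$ to construct their moves.

### 3.2 The Essential Spectrum

**Assumptions 3.2.** The kernel $P$ is $\mu$-reversible, and:

1. $\pi$ is asymptotically isotropic;
2. for each $N$, the image of $\pi|_{\{u\ne v\}}$ under $(u,v)\mapsto(u_{\le N},v_{\le N})$ has a Lebesgue density.

Both items follow from (2.1). Using the symmetric function $\tau$ of Theorem 3.1, define

$$
P_nf(u)=\int\tau(u,v)^nf(v)\,P(u,dv),\qquad n\ge0 .
$$

These are self-adjoint contractions on $L^2(\mu)$, and $P_0=P$.

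Let $\sigma_\infty(P)$ be the set of $z$ for which there are unit vectors $f_j\in L^2(\mu)$ with $f_j\to0$ in probability and $\|(P-z)f_j\|\to0$. This set records the behaviour of the chain on sets of vanishing probability, such as far tails or places where it sticks. It is already present in finite dimensions.

**Theorem 3.3.** *Under Assumptions 3.2, $\sigma(R)\subseteq\sigma_\infty(P)$ and*

$$
\sigma_{\rm ess}(P)=\sigma_\infty(P)\ \cup\ \overline{\bigcup_{n\ge1}\sigma(P_n)} . \tag{3.1}
$$

*In particular, the essential spectral radius is the largest of $\|P_1\|$, $\|P_2\|$ and $\sup\{|z|:z\in\sigma_\infty(P)\}$.*

### 3.3 The pCN and Langevin Proposals

Fix $\rho\in[0,1)$ and put $\beta=\sqrt{1-\rho^2}$. For a Borel map $b:\Omega\to\ell^2$, consider the Metropolis–Hastings chain with proposal

$$
v=\rho u+\beta\bigl(b(u)+\xi\bigr),\qquad\xi\sim\mu_0. \tag{3.2}
$$

In the notation of [5], $\rho=(2-\delta)/(2+\delta)$ with $\delta\in(0,2]$. The choice $b=0$ gives pCN. The choice $b=-\sqrt{\delta/2}\,\nabla\Phi$ gives pCNL, where $\nabla\Phi=(\partial\Phi/\partial u_i)_i$ is the sequence of modes of $\mathcal C D\Phi$.

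Let $\alpha=1-r$ be the acceptance probability from a given state. Write $\alpha_*$ for its essential infimum and $\bar\alpha$ for its mean under $\mu$.

**Assumption 3.4.** There are a Borel function $V:\Omega\to[0,\infty)$, finite constants $B(M)$, and constants $\kappa(M)\to0$ such that, for all $M\in\mathbb N$ and almost every $u$,

$$
|b(u)|\le B(M)\ \text{ if }V(u)\le M,\qquad q\bigl(u,\{v:V(v)\ge V(u),\ V(v)>M\}\bigr)\le\kappa(M).
$$

This is an inward-drift condition in the spirit of [22]. For pCN it holds for every $\Phi$, with $V=0$.

**Theorem 3.5.** *For the proposal (3.2), under Assumption 3.4,*

$$
\sigma_{\rm ess}(P)=\sigma(R)\cup\bigcup_{n\ge1}\sigma(R+\rho^nK). \tag{3.3}
$$

*The essential spectral radius $\Lambda$ belongs to $\sigma_{\rm ess}(P)$, and*

$$
\Lambda=\|R+\rho K\|=\lim_{k\to\infty}\bigl(\mathbb E\,\rho^{A_k}\bigr)^{1/k}, \tag{3.4}
$$

*where $A_k$ is the number of acceptances in $k$ steps of the stationary chain and $0^0=1$. Equivalently,*

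$$
1-\Lambda=\inf_{\|f\|=1}\Bigl\{(1-\rho)\int\alpha f^2\,d\mu+\rho\,\langle f,(I-P)f\rangle\Bigr\}. \tag{3.5}
$$

*Moreover $\operatorname{Gap}(P)\le1-\Lambda$, and $\operatorname{Gap}(P)>0$ whenever $\Lambda<1$.*

It follows from (3.3) and (3.5) that

$$
(1-\rho)\alpha_*\le1-\Lambda\le\min\{\alpha_*,(1-\rho)\bar\alpha\}. \tag{3.6}
$$

One might expect the high modes to relax at rate $(1-\rho)\bar\alpha$. The constant function minimizes (3.5) only if $\alpha$ is constant. In every other case, $(1-\rho)\bar\alpha$ is strictly larger than $1-\Lambda$.

### 3.4 Mesh Refinement

Let $\Phi_N$ and $b_N$ depend only on the first $N$ modes. Suppose that $e^{-\Phi_N}$ is integrable and that $b_N$ takes values in $\mathbb R^N\subset\ell^2$. Let $P^{(N)}$ be the corresponding Metropolis–Hastings chain on $\mathbb R^N$. Its rejection operator is $R^{(N)}$, and $\alpha_*^{(N)}$ is the essential infimum of its acceptance probability.

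**Theorem 3.6.** *Suppose that $\Phi_N\to\Phi$ and $|b_N-b|\to0$ in $\mu_0$-probability. Suppose also that the proposals (3.2) with drifts $b$ and $b_N$ satisfy Assumption 3.4 with common constants $B(M),\kappa(M)$; the function $V$ may depend on $N$. Then, with $d_H$ the Hausdorff distance,*

$$
d_H\bigl(\sigma(P^{(N)}),\ \sigma(P)\cup\sigma(R^{(N)})\bigr)\to0
$$

*and*

$$
\operatorname{Gap}(P^{(N)})-\min\bigl\{\operatorname{Gap}(P),\alpha_*^{(N)}\bigr\}\to0 .
$$

For pCN the only hypothesis is that $\Phi_N\to\Phi$ in probability. A discretization can create spurious spectrum only through its own rejection probabilities. If $\alpha_*^{(N)}\to\alpha_*$, the gaps converge to $\operatorname{Gap}(P)$, because $\operatorname{Gap}(P)\le\alpha_*$.

The next result verifies the hypotheses for pCNL.

**Proposition 3.7.** *Let $\Phi\in C^1(X)$ and $\Phi_N(u)=\Phi(u_{\le N},0)$. Theorems 3.5 and 3.6 apply to pCNL in each of the following cases.*

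**(a)** *$|\nabla\Phi(u)|$ is bounded on bounded subsets of $X$ and is $o(\|u\|_X)$ at infinity, and $\delta\in(0,2]$.*

**(b)** *$\Phi\ge0$ is convex, $D\Phi$ is $L$-Lipschitz on $X$, and $0<\delta\le\min\{1,(L\|\mathcal C\|)^{-1}\}$.*

*In case (b), both $\alpha_*$ and $\alpha_*^{(N)}$ are at least $\exp(-\frac12\delta L\operatorname{Tr}\mathcal C)$. Consequently $\operatorname{Gap}(P)>0$ and $\liminf_N\operatorname{Gap}(P^{(N)})>0$.*

Theorem 6.2 of [5] also covers the unpreconditioned Crank–Nicolson proposal. In terms of modes it reads

$$
v_i=a_iu_i+\sqrt{1-a_i^2}\,\xi_i,\qquad a_i=\frac{2\lambda_i^2-\delta}{2\lambda_i^2+\delta}. \tag{3.7}
$$

It treats the modes unequally. Although it is well defined, it never has a spectral gap.

**Proposition 3.8.** *For the proposal (3.7), $\operatorname{Gap}(P)=0$ for every $\Phi$ and every $\delta>0$.*

### 3.5 Earlier Work on Spectra and Spectral Gaps

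Hairer, Stuart and Vollmer [10] proved a dimension-independent gap for pCN under a local Lipschitz condition and a lower bound on acceptance in the tails. Rudolf and Sprungk [23] studied generalized pCN proposals by comparison. Andrieu, Lee, Power and Wang [1] obtained explicit bounds for smooth convex potentials. Kim and Rao [15] replaced Lipschitz continuity by quasiconvexity and local boundedness assumptions. These results bound the gap but do not identify the spectrum. They also give information that we do not, such as Wasserstein contraction in [10] and explicit control of all nontrivial eigenvalues in [1].

The closest calculation known to us is that of Wang, Jiang, Liu and Li [26, Appendix A.9]. For potentials that ignore some direction, they test with Hermite polynomials in that direction and obtain $\operatorname{Gap}(P)\le(1-\rho)\bar\alpha$. This corresponds to $f=1$ in (3.5).

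When $K$ is compact, as is common in finite dimensions, Weyl's theorem gives $\sigma_{\rm ess}(P)=\sigma(R)$; see Atchadé and Perron [2]. The spectrum of the independence sampler was found in [2, 9, 16], and [12] bounds the essential spectral radius of certain chains on $\mathbb R$. Formula (3.3) shows what must be added to $\sigma(R)$ in infinite dimensions. To our knowledge, the essential spectrum of pCN with $0<\rho<1$ and a general potential had not been determined.

Several of our ideas come from elsewhere. Theorem 3.1 rests on the theory of rotatable sequences [6, 8], of which part (c) is a direct application. Asymptotic isotropy resembles Olshanski's tameness condition for representations [21]. The form of (3.1) and the use of an auxiliary field are modelled on HVZ theorems in quantum field theory [7]. The link between hypercontractivity, uniform integrability and spectral gaps is developed in [17, 25].

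## 4. Proofs

We use four classical results.

- **Rotatable sequences** [6, 8]. An $\mathcal O_0$-invariant probability measure on $(\mathbb R^2)^{\mathbb N}$ is a mixture of the measures $\mathcal N(0,S)^{\otimes\mathbb N}$, with $S$ positive semidefinite.
- **Mehler's formula** [13]. Let $L^2(\mu_0)=\bigoplus_{n\ge0}\mathcal H_n$ be the Wiener chaos decomposition. For $t\in[-1,1]$, the operator $Q_tf(u)=\mathbb Ef(tu+\sqrt{1-t^2}\xi)$ acts on $\mathcal H_n$ as multiplication by $t^n$.
- **Hypercontractivity** [13, 20]. For $\rho\in[0,1)$, we have $\int|h(u)f(v)|\,d\gamma_\rho\le\|h\|_{1+\rho}\|f\|_{1+\rho}$, with norms taken under $\mu_0$.
- **Weyl's criterion.** Let $T$ be bounded and self-adjoint. Then $z\in\sigma_{\rm ess}(T)$ if and only if $(T-z)f_j\to0$ for some weakly null unit vectors $f_j$. If such vectors satisfy only $\limsup\|(T-z)f_j\|\le\epsilon$, then $\operatorname{dist}(z,\sigma_{\rm ess}(T))\le\epsilon$.

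Since $\mu$ and $\mu_0$ are equivalent, they define the same convergence in probability. They also define the same weak $L^2$ convergence for uniformly bounded sequences, namely weak-$*$ convergence in $L^\infty$.

### 4.1 Proof of Theorem 3.1

Let $\zeta$ be asymptotically isotropic, fix $N$, and write $\varepsilon_N=\varepsilon_N(\zeta)$. We first find an exactly invariant measure near $\zeta$.

Choose a countable subgroup $\Gamma\subset\mathcal O_N$ that meets each of its finite-dimensional orthogonal groups in a dense set. Put $m=\sum_{O\in\Gamma}c_O\,O_*\zeta$, with positive summable weights $c_O$. The operators

$$
U_O\psi=(\psi\circ O^{-1})\,(dO_*m/dm)^{1/2}
$$

form a unitary representation of $\Gamma$ on $L^2(m)$, and $(U_O\psi)^2m=O_*(\psi^2m)$. Let $\psi_0=(d\zeta/dm)^{1/2}$. The inequality $(\sqrt x-\sqrt y)^2\le|x-y|$ gives $\|U_O\psi_0-\psi_0\|\le\sqrt{\varepsilon_N}$.

The closed convex hull of the orbit of $\psi_0$ has a unique element $\psi$ of least norm. By uniqueness, $\psi$ is $\Gamma$-invariant. It also satisfies $\|\psi\|\le1$ and $\|\psi-\psi_0\|\le\sqrt{\varepsilon_N}$. Thus $\zeta_N=\psi^2m$ is $\Gamma$-invariant, and

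$$
\|\zeta_N-\zeta\|_{\rm TV}\le\|\psi-\psi_0\|\,\|\psi+\psi_0\|\le2\sqrt{\varepsilon_N}. \tag{4.1}
$$

Testing against bounded continuous functions shows that $\zeta_N$ is $\mathcal O_N$-invariant.

Restrict $\zeta_N$ to any event determined by the first $N$ pairs. The law of the remaining pairs is rotation invariant, so it is a mixture of measures $\mathcal N(0,S)^{\otimes\mathbb N}$. The law of large numbers identifies $S$ with $\Sigma$. Hence $\Sigma$ exists $\zeta_N$-almost everywhere, and $T_N\zeta_N=\zeta_N$.

Letting $N\to\infty$ in (4.1) shows that $\Sigma$ exists $\zeta$-almost surely. Since $T_N$ contracts total variation,

$$
\|\zeta-T_N\zeta\|_{\rm TV}\le2\|\zeta-\zeta_N\|_{\rm TV}\le4\sqrt{\varepsilon_N}.
$$

Conversely, $T_N\zeta$ is $\mathcal O_N$-invariant whenever it is defined, so $\varepsilon_N\le2\|\zeta-T_N\zeta\|_{\rm TV}$. This proves (a).

In (b), both marginals of $\pi$ are absolutely continuous with respect to $\mu_0$. Therefore $\Sigma_{11}=\Sigma_{22}=1$ almost surely, and (a) gives the rest.

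In (c), the measure $\mu_0(du)q(u,dv)$ is a mixture of measures $\mathcal N(0,S)^{\otimes\mathbb N}$ with $S_{11}=1$, and it is equivalent to $\eta$. Also $\eta^\perp(\Sigma_{22}\ne1)=\eta(\Sigma_{11}\ne1)=0$. If $\eta$ and $\eta^\perp$ are equivalent, it follows that $S_{22}=1$ almost surely. Thus $\mu_0(du)q(u,dv)=\int\gamma_t\,\nu(dt)$, and disintegration gives the stated form of $q$. Conversely, such a mixture is symmetric, so $d\eta^\perp/d\eta=w(v)/w(u)$. ∎

### 4.2 The Passive Field

Suppose that Assumptions 3.2 hold, and put $d_N=\|\pi-T_N\pi\|_{\rm TV}$, so that $d_N\to0$. Set $\tau=0$ on the null set where it is undefined or lies outside $[-1,1]$.

Define a kernel $\widehat P$ on $\Omega\times\Omega$ as follows. From $(u,y)$, draw $v\sim P(u,\cdot)$ and an independent $\xi\sim\mu_0$, and move to $(v,y')$, where

$$
y'=\tau(u,v)\,y+\sqrt{1-\tau(u,v)^2}\,\xi .
$$

This kernel is reversible for $\widehat\mu=\mu\otimes\mu_0$. By Mehler's formula,

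$$
L^2(\widehat\mu)=\bigoplus_{n\ge0}L^2(\mu)\otimes\mathcal H_n,\qquad \widehat P=\bigoplus_{n\ge0}P_n\otimes I. \tag{4.2}
$$

The summand $n=0$ consists of the functions of $u$ alone. Let

$$
W_N(u,y)=\bigl((u_{\le N},y_{>N}),(y_{\le N},u_{>N})\bigr)
$$

be the involution that exchanges the high modes of the two fields.

**Lemma 4.1.** *For bounded Borel $F$ and $z\in[-1,1]$,*

$$
\bigl|\,\|F\circ W_N\|-\|F\|\,\bigr|\le\sqrt{2d_N}\,\|F\|_\infty
$$

*and*

$$
\|(\widehat P-z)(F\circ W_N)\|\le\|(\widehat P-z)F\|+6\sqrt{d_N}\,\|F\|_\infty .
$$

*Proof.* Write $W=W_N$. Let $\widehat\pi$ be the stationary law of two successive states $(u,y),(v,y')$. It is obtained from $\pi$ by adjoining $(y,y')\sim\gamma_{\tau(u,v)}$.

Perform the same construction starting from $T_N\pi$. The resulting law is within $d_N$ of $\widehat\pi$. The redrawing in $T_N$ does not change $\tau$, by the law of large numbers. Hence, given $\tau$ and the first $N$ modes of all four fields, the sequences $(u_i,v_i)_{i>N}$ and $(y_i,y_i')_{i>N}$ are independent and have the same law. The resulting law is therefore invariant under $W\times W$. It follows that

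$$
\|(W\times W)_*\widehat\pi-\widehat\pi\|_{\rm TV}\le2d_N,\qquad\|W_*\widehat\mu-\widehat\mu\|_{\rm TV}\le2d_N. \tag{4.3}
$$

Applying the second bound to $F^2$ proves the first inequality.

For $|G|\le1$, the two bounds in (4.3) show that consecutive members of the list

$$
\langle G,\widehat P(F\circ W)\rangle,\qquad\langle G\circ W,\widehat PF\rangle,\qquad\langle G,(\widehat PF)\circ W\rangle
$$

differ by at most $2d_N\|F\|_\infty$. So the function $\widehat P(F\circ W)-(\widehat PF)\circ W$ has $L^1$ norm at most $4d_N\|F\|_\infty$. It is bounded by $2\|F\|_\infty$, and hence its $L^2$ norm is at most $\sqrt{8d_N}\|F\|_\infty$.

Now apply the first inequality to $(\widehat P-z)F$, which is bounded by $2\|F\|_\infty$. This costs a further $\sqrt{8d_N}\|F\|_\infty$, and $2\sqrt8<6$. ∎

The next lemma says that accepted moves smooth out oscillation in any fixed set of modes.

**Lemma 4.2.** *Let $f_j$ be uniformly bounded, weakly null functions of the first $M$ modes, with $M$ fixed. Then $\|Kf_j\|\to0$.*

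*Proof.* Let $\pi'=\pi|_{\{u\ne v\}}$. By Lemma 2.1 and Theorem 3.1(a), $\|\pi'-T_N\pi'\|_{\rm TV}\to0$. Take $N\ge M$, and let $p_N$ be the density in Assumptions 3.2.

Under $T_N\pi'$, the conditional law of $u_{>N}$ given the first $N$ pairs is standard Gaussian. Integrating out $u_{>N}$ gives

$$
\begin{aligned}
\|Kf_j\|_1&=\sup_{|h|\le1}\int h(u)f_j(v)\,d\pi'\\
&\le\int_{\mathbb R^N}\Bigl|\int_{\mathbb R^N}p_N(x,x')f_j(x')\,dx'\Bigr|\,dx+\|f_j\|_\infty\|\pi'-T_N\pi'\|_{\rm TV}.
\end{aligned}
$$

The $f_j$ tend to zero weak-$*$ in $L^\infty(\mathbb R^N)$. So the first term tends to zero as $j\to\infty$, by dominated convergence. Letting $N\to\infty$ gives $\|Kf_j\|_1\to0$. The functions $Kf_j$ are uniformly bounded, so they also tend to zero in $L^2$. ∎

### 4.3 Proof of Theorem 3.3

*Step 1: $\sigma(R)\subseteq\sigma_\infty(P)\subseteq\sigma_{\rm ess}(P)$.* Unit vectors that tend to zero in probability are weakly null. This gives the second inclusion.

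For the first, let $z\in\sigma(R)$ and $\epsilon>0$. Since $\mu$ has no atoms, there is a set $A\subseteq\{|r-z|<\epsilon\}$ with $0<\mu(A)<\epsilon$. Put $f_j=\mathbf 1_A\cos(ju_1)$. By the Riemann–Lebesgue lemma, $\|f_j\|^2\to\mu(A)/2$, and $h\cos(ju_1)$ is weakly null for every bounded $h$.

Approximate $\mathbf 1_A$ in $L^2(\mu)$ by bounded functions $h$ of finitely many modes. Lemma 4.2 then gives $\|Kf_j\|\to0$. So for large $j$ we have $\|(P-z)f_j\|\le2\epsilon\|f_j\|$, and $f_j$ vanishes outside a set of measure less than $\epsilon$. Letting $\epsilon\to0$ shows that $z\in\sigma_\infty(P)$.

*Step 2: $\sigma(P_n)\subseteq\sigma_{\rm ess}(P)$ for $n\ge1$.* Let $z\in\sigma(P_n)$ and $\epsilon\in(0,1)$. For some $M$, there is a bounded function $f$ of the first $M$ modes with $\|f\|=1$ and $\|(P_n-z)f\|\le\epsilon$. Choose a bounded function $h$ on $\mathbb R$, with standard Gaussian mean zero, within $\epsilon$ of $H_n$ in the Gaussian $L^2$ norm.

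Put $F_j(u,y)=f(u)h(y_j)$. By (4.2),

$$
\|F_j\|\ge1-\epsilon,\qquad\|(\widehat P-z)F_j\|\le3\epsilon,
$$

and $\|F_j\|_\infty$ does not depend on $j$. For $j>M$, the function

$$
f_j:=F_j\circ W_{j-1}=f(u)h(u_j)
$$

depends on $u$ alone. Lemma 4.1 gives $\liminf\|f_j\|\ge1-\epsilon$ and $\limsup\|(P-z)f_j\|\le3\epsilon$.

The $f_j$ are uniformly bounded and mutually orthogonal in $L^2(\mu_0)$, so they are weakly null. By Weyl's criterion, $\operatorname{dist}(z,\sigma_{\rm ess}(P))\le3\epsilon/(1-\epsilon)$. The essential spectrum is closed, so Steps 1 and 2 prove the inclusion $\supseteq$ in (3.1).

*Step 3: removing concentration.* Let $z\in\sigma_{\rm ess}(P)\setminus\sigma_\infty(P)$. Take weakly null unit vectors $f_j$ with $(P-z)f_j\to0$. After passing to a subsequence, the limit

$$
\omega(L)=\lim_j\int_{\{|f_j|>L\}}f_j^2\,d\mu
$$

exists for each integer $L$. We claim that $\omega(\infty):=\lim_L\omega(L)$ is zero.

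We use the splitting argument of Kadec and Pełczyński [14]. Choose $L_j\to\infty$ so slowly that $f_j''=f_j\mathbf 1_{\{|f_j|>L_j\}}$ satisfies $\|f_j''\|^2\to\omega(\infty)$. Put $f_j'=f_j-f_j''$. Then

$$
\lim_j\int_{\{|f_j'|>L\}}(f_j')^2\,d\mu=\omega(L)-\omega(\infty),
$$

so the squares of the $f_j'$ are uniformly integrable. The same is true of the squares of $(P-z)f_j'$, because $P$ is bounded on both $L^2$ and $L^\infty$.

Now $\|f_j''\|_1\le1/L_j$, and $P$ is bounded on $L^1$. Hence $(P-z)f_j'\to0$ in $L^1$, and therefore in $L^2$ by uniform integrability. Consequently $(P-z)f_j''\to0$ in $L^2$. If $\omega(\infty)$ were positive, the normalized $f_j''$ would show that $z\in\sigma_\infty(P)$. This proves the claim.

*Step 4: the inclusion $\subseteq$.* Suppose in addition that $z\notin\overline{\bigcup_{n\ge1}\sigma(P_n)}$. By Step 1, $z\notin\sigma(R)$. So there is $c>0$ with

$$
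|r-z|\ge c\ \text{ almost everywhere},\qquad\operatorname{dist}(z,\sigma(P_n))\ge c\quad(n\ge1). \tag{4.4}
$$

Fix $\epsilon>0$ and choose $L$ with $\omega(L)<\epsilon^2$. Along a subsequence, $f_j\mathbf 1_{\{|f_j|\le L\}}$ has a weak limit $f^*$. It satisfies $|f^*|\le L$, and $\|f^*\|\le\epsilon$ because the $f_j$ are weakly null.

The functions $h_j=f_j\mathbf 1_{\{|f_j|\le L\}}-f^*$ are weakly null and bounded by $2L$. For large $j$ we have $\|h_j-f_j\|\le2\epsilon$, and so

$$
\|h_j\|\ge1-2\epsilon,\qquad\|(P-z)h_j\|\le5\epsilon .
$$

Fix $N$ with $12L\sqrt{d_N}\le\epsilon$, and put $F_j(u,y)=h_j(u_{\le N},y_{>N})$. This is $h_j\circ W_N$, with $h_j$ regarded as a function of $(u,y)$. Lemma 4.1 gives

$$
\|F_j\|\ge1-3\epsilon,\qquad\|(\widehat P-z)F_j\|\le6\epsilon .
$$

The component of $F_j$ in the summand $n=0$ of (4.2) is

$$
\bar h_j(u)=\int h_j(u_{\le N},y_{>N})\,\mu_0(dy).
$$

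From (4.2) and (4.4) we obtain

$$
\|F_j-\bar h_j\|\le6\epsilon/c,\qquad\|(P-z)\bar h_j\|\le6\epsilon .
$$

The $\bar h_j$ are conditional expectations of the $h_j$ under $\mu_0$. They are therefore uniformly bounded, weakly null functions of the first $N$ modes, and Lemma 4.2 gives $K\bar h_j\to0$. By (4.4), $\limsup\|\bar h_j\|\le6\epsilon/c$.

Altogether $1-3\epsilon\le12\epsilon/c$, which is false for small $\epsilon$. This proves (3.1).

Finally, $|P_nf|\le P_2|f|$ pointwise for $n\ge2$. Thus $\|P_n\|\le\|P_2\|$, which gives the formula for the radius. ∎

### 4.4 Proof of Theorem 3.5

By the Cameron–Martin theorem, $d\eta/d\gamma_\rho=w(u)G(u,v)$, where

$$
G(u,v)=\exp\Bigl(\sum_ib_i(u)\frac{v_i-\rho u_i}{\beta}-\frac12|b(u)|^2\Bigr).
$$

So (2.1) holds, $\tau=\rho$ on accepted moves, and $P_n=R+\rho^nK$.

The unitary map $f\mapsto\sqrt w f$ from $L^2(\mu)$ to $L^2(\mu_0)$ leaves $R$ unchanged and preserves convergence to zero in probability. It carries $K$ to the operator $\mathsf K[k]$ given by

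$$
\langle h,\mathsf K[k]f\rangle=\int h(u)f(v)k(u,v)\,d\gamma_\rho,
$$

$$
k(u,v)=\min\bigl\{e^{(\Phi(v)-\Phi(u))/2}G(u,v),\ e^{(\Phi(u)-\Phi(v))/2}G(v,u)\bigr\}.
$$

Put $p=4/(1-\rho)$ and $s=(1+\rho)p/(p-1)=4(1+\rho)/(3+\rho)$, so that $s<2$. For any kernel $k'\in L^p(\gamma_\rho)$, Hölder's inequality and hypercontractivity give

$$
|\langle h,\mathsf K[k']f\rangle|\le\|k'\|_{L^p(\gamma_\rho)}\|h\|_s\|f\|_s . \tag{4.5}
$$

**Lemma 4.3.** *For all $M\in\mathbb N$ and $L>0$,*

$$
\|\mathsf K[k]-\mathsf K[k\wedge L]\|\le2\sqrt{\kappa(M)}+L^{-1}e^{2pB(M)^2}. \tag{4.6}
$$

*Consequently $\|\mathsf K[k]f_j\|\to0$ whenever the $f_j$ are bounded in $L^2(\mu_0)$ and tend to zero in probability.*

*Proof.* Let $E=\{V(u)\le M,\ V(v)\le M\}$ and $D=\{V(v)\ge V(u),\ V(v)>M\}$. The complement of $E$ is covered by $D$ and its transpose.

The symmetric measure $\pi'=\eta\wedge\eta^\perp$ is dominated by both $\eta$ and $\eta^\perp$. So for $h,f\in L^2(\mu)$,

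$$
\int_D|h(u)f(v)|\,d\pi'\le\Bigl(\int_Dh(u)^2d\eta\Bigr)^{1/2}\Bigl(\int f(v)^2d\eta^\perp\Bigr)^{1/2}\le\sqrt{\kappa(M)}\,\|h\|\,\|f\| .
$$

Hence $\|\mathsf K[k\mathbf 1_{E^c}]\|\le2\sqrt{\kappa(M)}$.

Next, $k\le\sqrt{G(u,v)G(v,u)}$. The Cauchy–Schwarz inequality and a Gaussian integral give

$$
\|k\mathbf 1_E\|_{2p}\le\|G\mathbf 1_{\{V(u)\le M\}}\|_{2p}\le e^{pB(M)^2}.
$$

We have $0\le k-k\wedge L\le k\mathbf 1_{E^c}+L^{-1}k^2\mathbf 1_E$, and operator norms are monotone in nonnegative kernels. So (4.6) follows from (4.5).

For the last assertion, $\|f_j\|_s\to0$ because $s<2$. By (4.5), $\|\mathsf K[k\wedge L]f_j\|\to0$ for every $L$. Now apply (4.6), letting $L\to\infty$ and then $M\to\infty$. ∎

The lemma shows that $\sigma_\infty(P)\subseteq\sigma(R)$. The right side of (3.3) is closed, because $R+\rho^nK\to R$ in norm. Theorem 3.3 therefore gives (3.3).

Let $T=R+\rho K$. This operator is self-adjoint and preserves positivity, so $\|T\|\in\sigma(T)$. For $0\le t\le\rho$ we have $|(R+tK)f|\le T|f|$ pointwise. Hence $\Lambda=\|T\|\in\sigma_{\rm ess}(P)$. The identity $I-T=(1-\rho)\alpha+\rho(I-P)$ gives (3.5).

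To complete (3.4), note that $\mathbb E\rho^{A_j}=\langle1,T^j1\rangle\le\Lambda^j$. For bounded $f$,

$$
\|T^jf\|^2\le\|f\|_\infty^2\,\langle1,T^{2j}1\rangle .
$$

By the spectral theorem and the density of bounded functions, the supremum of $\lim_j\|T^jf\|^{1/j}$ over such $f$ is $\Lambda$. This proves the limit along even indices. The full limit follows because $\mathbb E\rho^{A_j}$ is nonincreasing in $j$.

Removing the constants does not change the essential spectrum, so $\operatorname{Gap}(P)\le1-\Lambda$. If $\Lambda<1$, the gap can vanish only if $Pf=\pm f$ for some nonzero $f$ of mean zero. In that case $f(v)=\pm f(u)$ holds $\pi$-almost surely, and hence $\gamma_\rho$-almost surely because $k>0$. Then $Q_\rho\arctan f=\pm\arctan f$. Mehler's formula forces $f$ to be constant, a contradiction. ∎

### 4.5 Proof of Theorem 3.6

Transform each chain as in Section 4.4, using its own target density. Then $P$ becomes $\mathsf P=r+\mathsf K[k]$. Likewise $P^{(N)}$ becomes the restriction of $\mathsf P^{(N)}=r_N+\mathsf K[k_N]$ to the invariant subspace of functions of the first $N$ modes.

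*Step 1: convergence of the operators.* The hypotheses give $G_N\to G$ and $k_N\to k$ in $\gamma_\rho$-probability. So $k_N\wedge L\to k\wedge L$ in $L^p(\gamma_\rho)$ for each $L$. By (4.5) and the uniform bound (4.6),

$$
\|\mathsf K[k_N]-\mathsf K[k]\|\to0 .
$$

The acceptance probability $1-r_N(u)$ is the conditional expectation given $u$, under $\gamma_\rho$, of

$$
G_N(u,v)\wedge e^{\Phi_N(u)-\Phi_N(v)}G_N(v,u).
$$

These functions converge in probability. They are dominated by the probability densities $G_N$, which converge in $L^1(\gamma_\rho)$ by Scheffé's lemma. So they converge in $L^1(\gamma_\rho)$, and $r_N\to r$ in probability. It follows that $\mathsf P^{(N)}\to\mathsf P$ strongly.

*Step 2: transfer of approximate eigenvectors.* Suppose that, along a subsequence, unit vectors $f_N$ and numbers $z_N$ satisfy

$$
(\mathsf P^{(N)}-z_N)f_N\to0,\qquad|z_N-r_N|\ge c>0\ \text{ almost everywhere}.
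$$

We claim that $(\mathsf P-z_N)f_N\to0$. Step 1 gives $f_N=(z_N-r_N)^{-1}\mathsf K[k]f_N+o(1)$, so

$$
(r-r_N)f_N=m_N\mathsf K[k]f_N+o(1),\qquad m_N=\frac{r-r_N}{z_N-r_N}.
$$

The multipliers $m_N$ are uniformly bounded and tend to zero in probability. For any unit vectors $h_N$, the products $m_Nh_N$ are bounded in $L^2$ and tend to zero in $L^1$. Lemma 4.3 therefore gives $\|m_N\mathsf K[k]\|=\|\mathsf K[k]m_N\|\to0$. Hence $(\mathsf P-\mathsf P^{(N)})f_N\to0$, which proves the claim.

*Step 3: the spectra.* Apply Lemma 4.3 to normalized indicators of small subsets of $\{|r_N-z|<\epsilon\}\subset\mathbb R^N$. This shows that $\sigma(R^{(N)})\subseteq\sigma_{\rm ess}(P^{(N)})$.

For $z\in\sigma(P)$, the operator $\mathsf P$ has approximate eigenvectors that depend on finitely many modes. Strong convergence then gives $\operatorname{dist}(z,\sigma(P^{(N)}))\to0$. The convergence is uniform in $z$, because $\sigma(P)$ is compact.

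Conversely, Step 2 shows that points $z_N\in\sigma(P^{(N)})$ cannot remain at a positive distance from $\sigma(P)\cup\sigma(R^{(N)})$ along any subsequence. This proves the first assertion.

*Step 4: the gaps.* Put $\ell=1-\operatorname{Gap}(P)$ and $\ell_N=1-\operatorname{Gap}(P^{(N)})$. By the min–max principle,

$$
\ell=\max\Bigl\{\sup_{\dim Y=2}\ \min_{f\in Y,\,\|f\|=1}\langle f,\mathsf Pf\rangle,\ -\inf_{\|f\|=1}\langle f,\mathsf Pf\rangle\Bigr\},
$$

and similarly for $\ell_N$. Testing with functions of finitely many modes gives $\liminf\ell_N\ge\ell$. Step 3 gives $\ell_N\ge1-\alpha_*^{(N)}$.

It remains to exclude a subsequence with $\ell_N\ge\max\{\ell,1-\alpha_*^{(N)}\}+c$, where $c>0$. Along such a subsequence let $e_N=\sqrt{w_N}$, which is a unit eigenvector of $\mathsf P^{(N)}$ with eigenvalue one. Choose unit vectors $f_N\perp e_N$ and numbers $z_N=\pm\ell_N$ with $(\mathsf P^{(N)}-z_N)f_N\to0$.

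Step 2 applies to both sequences, so $(\mathsf P-1)e_N\to0$ and $(\mathsf P-z_N)f_N\to0$. On the orthogonal complement of $\sqrt w$, the operator $\mathsf P$ has norm $\ell\le|z_N|-c\le1-c$. Thus both $e_N$ and $f_N$ approach the line spanned by $\sqrt w$. This contradicts their orthonormality. ∎

### 4.6 Proofs of Propositions 3.7 and 3.8

*Proof of Proposition 3.7.* The pCNL proposal is $v=\rho u-(1-\rho)\mathcal CD\Phi(u)+\beta\xi$. Suppose that

$$
V(v)\le\rho'V(u)+c(1+\|\xi\|_X)\quad\text{with }0\le\rho'<1. \tag{4.7}
$$

Then $V(v)\ge V(u)$ and $V(v)>M$ imply $c(1+\|\xi\|_X)>(1-\rho')M$. This supplies constants $\kappa(M)\to0$.

In case (a), take $V=\|\cdot\|_X$ on $X$. Since $\|\mathcal CD\Phi\|_X\le\|\mathcal C\|^{1/2}|\nabla\Phi|$, the growth condition gives (4.7). The drift $b$ is bounded on sublevel sets of $V$ by hypothesis.

In case (b), take $V=\sqrt\Phi$. Nonnegativity and smoothness give $\|D\Phi\|_X^2\le2L\Phi$. So $b$ is bounded on sublevel sets, and $V$ is Lipschitz with constant $\sqrt{L/2}$. Put $h=(1-\rho)/\rho$. Then $h\le2\delta\le2/(L\|\mathcal C\|)$, and hence $\Phi(u-h\mathcal CD\Phi(u))\le\Phi(u)$. By convexity,

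$$
\Phi\bigl(\rho u-(1-\rho)\mathcal CD\Phi(u)\bigr)\le\rho\Phi(u)+(1-\rho)\Phi(0).
$$

This gives (4.7) with $\rho'=\sqrt\rho$.

In both cases the same estimates hold for $\Phi_N$, with constants independent of $N$. Continuity of $\Phi$ and $D\Phi$ gives $\Phi_N\to\Phi$ and $b_N\to b$ pointwise on $X$.

It remains to bound the acceptance probability in case (b). Put $\Delta=D\Phi(u)-D\Phi(v)$. Using $u-\rho v=(1+\rho)(u-v)+(v-\rho u)$ and substituting the proposal, we find

$$
\begin{aligned}
\log\frac{d\eta^\perp}{d\eta}={}&\Phi(u)-\Phi(v)-\langle D\Phi(v),u-v\rangle_X\\
&+\sqrt{\delta/2}\,\langle\Delta,\xi\rangle_X-\frac\delta4\|\mathcal C^{1/2}\Delta\|_X^2 .
\end{aligned}
$$

For a convex function with $L$-Lipschitz derivative, the first line on the right is at least $\|\Delta\|_X^2/(2L)$. Since $\delta L\|\mathcal C\|\le1$,

$$
\log\frac{d\eta^\perp}{d\eta}\ge\frac{\|\Delta\|_X^2}{4L}-\sqrt{\delta/2}\,\|\Delta\|_X\|\xi\|_X\ge-\frac{\delta L}2\|\xi\|_X^2 .
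$$

Jensen's inequality gives $\alpha\ge\exp(-\frac12\delta L\operatorname{Tr}\mathcal C)$, and the same bound holds for each $\Phi_N$. The statements about the gaps follow from (3.6) and Theorems 3.5 and 3.6. ∎

*Proof of Proposition 3.8.* Since $a_j\to-1$, we have $u_j+v_j\to0$ in probability under $\mu_0(du)q(u,dv)$, and hence under $\eta$. For $f_j(u)=\cos u_j$ it follows that

$$
\langle f_j,(I-P)f_j\rangle\le\frac12\int(\cos u_j-\cos v_j)^2\,d\eta\to0 .
$$

For bounded $h$, the functions $h(u_j)$ converge weakly to the standard Gaussian mean of $h$. Therefore $\operatorname{Var}_\mu(f_j)\to\operatorname{Var}(\cos\xi_1)>0$, and the gap is zero. ∎

## 5. Conclusions

We have established the following.

- The Crank–Nicolson step is a consequence of symmetry. Every asymptotically isotropic sampler performs it on the high modes, with a possibly random correlation.
- Under Assumptions 3.2, the powers of this correlation determine all of the essential spectrum that is not already carried by sets of vanishing probability.
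- For pCN with any measurable potential, and for stable Langevin proposals, the essential spectral radius is the exponential decay rate of the generating function of the number of acceptances.
- Under mesh refinement, the gap of these methods approaches the smaller of the function-space gap and the worst-case acceptance probability on the mesh.

The results do not locate the isolated eigenvalues, which reflect features such as multimodality, and Theorem 3.6 gives no rate of convergence. Samplers that update only some of the modes at each step violate the second of Assumptions 3.2, so their spectra are not covered. The proof of Lemma 4.1 uses only that the two tails are conditionally independent and identically distributed, which suggests non-Gaussian product priors as a next case to study.
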